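# Minimax Optimal One-shot Conditional Sampling with Nearest-Neighbor MMD

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurate can a conditional generator be if its loss only compares observations with their nearest neighbors? Chatterjee, Choudhury and Hore (2025) introduced such a generator, CGMMD, and bounded its squared expected conditional MMD. With $d$ predictors, $m$ noise coordinates and a $\beta$-Hölder sampler, $\beta\le1$, their bound is at best of order $n^{-\beta/(2\beta+d+m)}$. We prove a sharper oracle inequality for the same objective. Over a smoothness-constrained class of ReLU networks, and for predictor densities bounded above and below, we obtain the minimax rate $n^{-2\beta/(2\beta+d)}$ for every $\beta>0$. For the Gaussian kernel, one noise draw per observation attains this rate up to logarithms. With polynomially many draws, it is attained without logarithms for every bounded Lipschitz characteristic kernel. Some constraint is necessary: CGMMD can be inconsistent over unconstrained networks of polylogarithmic size. A computable graph penalty repairs this failure and removes the uniform Lipschitz assumption of the original theorem.

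## 1. Introduction

A conditional generator represents the law of a response $Y\in\mathbb R^p$ given a predictor $X\in\mathbb R^d$ by a map $g(\eta,x)$ of independent noise $\eta\sim\mathrm N(0,I_m)$. Once $g$ is trained, each new sample costs one evaluation of $g$. A natural measure of its quality is the squared expected conditional maximum mean discrepancy (ECMMD),
$$\mathcal L(g)=\mathbb E\big[\mathrm{MMD}^2\big(P_{Y\mid X},P_{g(\eta,X)\mid X}\big)\big].$$

### 1.1 CGMMD and Its Known Guarantee

Chatterjee, Choudhury and Hore (2025), henceforth CCH, minimize a $k$-nearest-neighbor estimate of $\mathcal L$. They work over ReLU networks of depth $\mathcal H$, width $\mathcal W$, size $\mathcal S$ and output bound $\mathcal B$. Their main theorem takes $k=o(\sqrt n)$, a sub-Gaussian $X$, and a bounded true sampler $\bar g$ with modulus of continuity $\omega_{\bar g}$. It states that, with probability at least $1-\delta$,
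$$\mathcal L(\hat g)\lesssim \frac{\operatorname{polylog}n}{n^{1/(2d)}}+\sqrt{\frac{\mathcal B^2\mathcal{HS}\log\mathcal S\log n}{n}}+\omega_{\bar g}\Big(\frac{2\sqrt{\log n}}{(\mathcal{HW})^{1/(d+m)}}\Big)+\sqrt{\frac{\log(1/\delta)}n}.\tag{1.1}$$
It also assumes that the difference $h_g$ between the true and generated conditional mean embeddings satisfies
$$|\langle h_g(x),h_g(x_1)-h_g(x_2)\rangle|\le C|x_1-x_2|\tag{1.2}$$
on the support of $X$, for every network in the class.

Suppose $\omega_{\bar g}(r)\asymp r^\beta$. Since $\mathcal S\ge\mathcal W$, no architecture makes (1.1) of smaller order than $n^{-\beta/(2\beta+d+m)}$. The bound gains nothing from smoothness above one. It also leaves open what happens without (1.2).

### 1.2 Main Contributions

- **A Sharper Bound for the Same Estimator.** The stochastic terms in (1.1) have the form $\sqrt u$. Theorem 4.1 replaces them by $u+\sqrt{u/k}$, for every $k$. Corollary 4.2 removes the noise dimension from the rate.

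- **Minimax Optimality at Every Smoothness.** Local averaging generally cannot exploit more than two derivatives. The CGMMD objective has no such limit: its squared bias is $(k/n)^{2\beta/d}$ for all $\beta>0$ (Theorem 4.4). This gives the rate $n^{-2\beta/(2\beta+d)}$, with a matching lower bound (Theorem 4.5).

- **The Role of the Lipschitz Assumption.** If (1.2) is simply dropped, CGMMD can be inconsistent (Theorem 4.7). After a graph penalty is added, no regularity of the networks is needed (Theorem 4.1(b)).

Related work is discussed in Appendix A. The proofs occupy Appendices B–E.

## 2. Technical Background

We observe independent copies $(Y_i,X_i)$, $1\le i\le n$, of $(Y,X)$, with $n\ge3$. The following assumption is in force throughout. Up to rescaling the kernel, it is implied by the assumptions of CCH.

**Assumption 2.1.** The kernel $\mathsf K$ on $\mathbb R^p$ is positive definite, characteristic and Lipschitz, with $\mathsf K(y,y)\le1$. The law of $X$ has no atoms, and $Y\in[-1,1]^p$.

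The constants in $C$, $O(\cdot)$, $\lesssim$ and polylog depend only on $d,m,p,\mathsf K$ and the constants in the hypotheses being used.

### 2.1 ECMMD: Conditional Mean Embeddings

Let $\phi(y)=\mathsf K(y,\cdot)$ be the feature map into the RKHS, whose norm is $\|\cdot\|$. Then
$$\|\phi(y)\|\le1,\qquad\|\phi(y)-\phi(y')\|^2\lesssim|y-y'|.\tag{2.1}$$
For the Gaussian kernel $\exp(-|y-y'|^2/2\sigma^2)$, the derivatives of $\phi$ in a unit direction $v$ satisfy
$$\|\partial_v^D\phi(y)\|^2=(2D-1)!!\,\sigma^{-2D}\le(2/\sigma^2)^DD!.\tag{2.2}$$

By noise outsourcing there is a measurable $\bar g:\mathbb R^m\times\mathbb R^d\to[-1,1]^p$ with $\bar g(\eta,x)\sim P_{Y\mid X=x}$. Put
$$\mu_g(x)=\mathbb E\phi(g(\eta,x)),\qquad\mu=\mu_{\bar g},\qquad h_g=\mu-\mu_g.$$
Then $\mathcal L(g)=\mathbb E\|h_g(X)\|^2\le4$.

### 2.2 Nearest Neighbors: A Quadratic Form

Fix $1\le k<n$. Write $i\to j$ if $X_j$ is one of the $k$ nearest neighbors of $X_i$, with ties broken by index. Define
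$$A_{ij}=\frac{\mathbf 1\{i\to j\}+\mathbf 1\{j\to i\}}{2k}.$$
The sample points are almost surely distinct, so all in-degrees are $O(k)$ by the cone argument of Stone (1977). Thus $A$ is symmetric, has zero diagonal and entries in $[0,1/k]$, and has row sums in $[1/2,\gamma]$ for some $\gamma=\gamma(d)\ge1$. In particular $\|A\|_{\rm op}\le\gamma$.

We identify a Hilbert-valued function $f$ with the vector of values $f_i=f(X_i)$, and set
$$\|f\|_n^2=\frac1n\sum_i\|f_i\|^2,\qquad Q(f,f')=\frac1n\sum_{i,j}A_{ij}\langle f_i,f'_j\rangle,\qquad\mathcal D(f)=\frac1n\sum_{i,j}A_{ij}\|f_i-f_j\|^2.$$
Expanding the square in the graph energy $\mathcal D$ gives
$$Q(f,f)\ge\tfrac12\|f\|_n^2-\tfrac12\mathcal D(f),\qquad|Q(f,f)|\le\gamma\|f\|_n^2,\qquad\mathcal D(f)\le4\gamma\|f\|_n^2.\tag{2.3}$$

## 3. ECMMD Based Objectives

Let $\mathcal N$ be the set of all ReLU networks $\mathbb R^{m+d}\to[-\mathcal B,\mathcal B]^p$, $\mathcal B\ge1$, with a given list of layer widths. Its depth is $\mathcal H$, and $\mathcal S$ counts all weights and biases. Let $\mathcal G\subseteq\mathcal N$ be nonrandom and nonempty.

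Draw independent noise variables $\eta_{il}$ for $i\le n$ and $l\le M$. The CGMMD estimator $\hat g$ minimizes over $\mathcal G$ the objective
$$\hat{\mathcal L}(g)=\frac1{nkM}\sum_{l=1}^M\sum_{i\to j}\big\langle\phi(Y_i)-\phi(g(\eta_{il},X_i)),\ \phi(Y_j)-\phi(g(\eta_{jl},X_j))\big\rangle.\tag{3.1}$$
For $M=1$ this is the objective behind (1.1). For $M>1$ it is the derandomized objective, which CCH propose in an appendix without an error bound for its minimizer.

For $M=1$ we also consider a penalized estimator $\tilde g$. It minimizes $\hat{\mathcal L}+2\hat{\mathcal R}$ over $\mathcal G$, where
$$\hat{\mathcal R}(g)=\frac1{nk}\sum_{i\to j}\langle F_{ij}(\eta_{i1}),F_{ij}(\eta_{j1})\rangle,\qquad F_{ij}(\eta)=\phi(g(\eta,X_i))-\phi(g(\eta,X_j)).$$
The penalty is an unbiased estimate of $\mathcal D(\mu_g)$. It takes $O(nk)$ kernel and network evaluations and has no tuning parameter.

Throughout, a minimizer means a measurable choice whose objective value is within $1/n$ of the infimum.

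## 4. Analysis and Convergence Guarantees

Section 4.1 treats general predictor distributions. Section 4.2 determines the minimax rate, and Section 4.3 shows what goes wrong without any regularity. For $\delta\in(0,1)$ write
$$t=\log\frac e\delta,\qquad u=\frac{\mathcal{HS}\log\mathcal S\,\log(\mathcal BnM)+t}{n},\qquad r_n=\sqrt{\log n}\,\Big(\frac kn\Big)^{1/d}.$$
As in CCH, we call $X$ sub-Gaussian if $\mathbb P(|X|>s)\le Ce^{-s^2}$ for all $s>0$.

### 4.1 Non-Asymptotic Error Bounds

**Theorem 4.1.** *Let $M=1$. Each of the following holds with probability at least $1-\delta$.*

*(a) The CGMMD estimator satisfies*
$$\mathcal L(\hat g)\lesssim\inf_{\mathcal G}\mathcal L+\mathcal D(h_{\hat g})+u+\sqrt{u/k}.$$
*If $X$ is sub-Gaussian and (1.2) holds on $\mathcal G$, then $\mathcal D(h_{\hat g})$ may be replaced by $r_n$.*

*(b) For every $\mathcal G$, including $\mathcal G=\mathcal N$, the penalized estimator satisfies*
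$$\mathcal L(\tilde g)\lesssim\inf_{\mathcal G}\mathcal L+\mathcal D(\mu)+u+\sqrt{u/k}.$$

Part (a) can be compared with (1.1) term by term. If $k\le\sqrt n$, then $r_n\le n^{-1/(2d)}\sqrt{\log n}$. The infimum is the quantity that CCH bound by their third term. The remaining terms are $O(\sqrt u)$ when $u\le1$, and $o(\sqrt u)$ when $u\to0$ and $k\to\infty$.

The approximation term improves too, because the network only has to reproduce the law of $\bar g(\eta,x)$. We use the modulus of continuity in the predictor alone,
$$\omega(r)=\sup\{|\bar g(\eta,x)-\bar g(\eta,x')|:\eta\in\mathbb R^m,\ |x-x'|\le r\}\le\omega_{\bar g}(r).$$

**Corollary 4.2.** *Let $X$ be sub-Gaussian and $M=1$. Put $a=2$ if $\mathsf K$ is Gaussian and $d\ge2$, and $a=1$ otherwise. For each $n$ and $k$ there is an architecture, not depending on the data distribution, such that with $\mathcal G=\mathcal N$ and probability at least $1-\delta$,*
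$$\mathcal L(\tilde g)\lesssim\omega(r_n)^a+\frac{\operatorname{polylog}n}{k^{a/2}}+\frac tn.$$
*The unpenalized $\hat g$ obeys the same bound when $\mathcal G$ consists of those $g\in\mathcal N$ with*
$$\|\mu_g(x)-\mu_g(x')\|^2\le C_*\big(\omega(r_n)^a+k^{-a/2}\big)\big(1+|x-x'|/r_n\big)^a\quad\text{for all }x,x',\tag{4.1}$$
*where $C_*$ is a sufficiently large constant.*

Here $n/k$ plays the role of $\mathcal{HW}$ in (1.1). For a Lipschitz sampler and $a=2$, the choice $k\asymp n^{2/(2+d)}$ gives $n^{-2/(2+d)}$ up to logarithms. In the same setting, (1.1) is no better than $n^{-1/(2+d+m)}$.

### 4.2 Minimax Optimality of the Empirical Sampler

Let $\beta>0$ and $\ell=\lceil\beta\rceil-1$. A map from $[0,1]^d$ into a Hilbert space belongs to $\mathcal C^\beta(\Lambda)$ if its partial derivatives of orders $1,\dots,\ell$ are bounded by $\Lambda$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $\Lambda$. In place of (1.2) we use the class
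$$\mathcal N(\beta,\Lambda,\rho)=\Big\{g\in\mathcal N:\ \sup_{x\in[0,1]^d}\|\mu_g(x)-f(x)\|\le\rho\text{ for some }f\in\mathcal C^\beta(\Lambda)\Big\}.$$
Unlike (1.2), this constraint does not involve the unknown distribution.

**Assumption 4.3.** $X$ takes values in $[0,1]^d$ and has a density between $c_0$ and $1/c_0$ there.

**Theorem 4.4.** *Adopt Assumption 4.3. Let $\mu\in\mathcal C^\beta(\Lambda)$ and $\mathcal G\subseteq\mathcal N(\beta,\Lambda,\rho)$. For all $k$ and $M$, with probability at least $1-\delta-ne^{-k/2}$,*
$$\mathcal L(\hat g)\lesssim\inf_{\mathcal G}\mathcal L+\rho^2+\Big(\frac kn\Big)^{2\beta/d}+\frac1k+\frac uM+\frac tn.$$

The bias does not saturate because (3.1) averages residuals over neighbors, and these have conditional mean zero at the truth. Note also that the network size enters only through $u/M$. Additional simulated noise therefore compensates for networks with more than $n$ parameters.

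We consider two models, both subject to Assumption 4.3.

- In $\mathcal P_{\rm gen}$, some true sampler satisfies $\bar g(\eta,\cdot)\in\mathcal C^\beta(\Lambda)$ for every $\eta$. No continuity in $\eta$ is required.
- In $\mathcal P_{\rm emb}$, we only ask that $\mu\in\mathcal C^\beta(\Lambda)$. The sampler may be discontinuous in both arguments.

For the Gaussian kernel, (2.2) and the chain rule show that the first model is contained in the second, with a larger $\Lambda$.

**Theorem 4.5.** *Let $\varepsilon_n=n^{-\beta/(2\beta+d)}$, $k=\lceil\varepsilon_n^{-2}\rceil$ and $\mathcal G=\mathcal N(\beta,C_*,C_*\varepsilon_n)$, where $C_*$ is a sufficiently large constant. The following hold for all large $n$.*

*(a) Let $\mathsf K$ be Gaussian and $M=1$. There is an architecture of depth $O(\log n)$ and size at most $n^{d/(2\beta+d)}\operatorname{polylog}n$ for which*
$$\sup_{\mathcal P_{\rm gen}}\mathbb E\mathcal L(\hat g)\lesssim n^{-2\beta/(2\beta+d)}\operatorname{polylog}n.$$

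*(b) For every kernel in Assumption 2.1, there is an architecture of depth $O(\log n)$ and polynomial size for which, with $M=\mathcal S$,*
$$\sup_{\mathcal P_{\rm emb}}\mathbb E\mathcal L(\hat g)\lesssim n^{-2\beta/(2\beta+d)}.$$

*(c) For every such kernel and either model $\mathcal P$, every estimated sampler $\check g$ satisfies*
$$\sup_{\mathcal P}\mathbb E\mathcal L(\check g)\gtrsim n^{-2\beta/(2\beta+d)}.$$

### 4.3 Inconsistency over Unconstrained Networks

Let $y_0$ be the first standard basis vector of $\mathbb R^p$. Let $\operatorname{clip}$ denote coordinatewise projection onto $[-1,1]$.

**Remark 4.6.** Taking $x=x_1$ and $x=x_2$ in (1.2) gives
$$\|h_g(x_1)-h_g(x_2)\|^2\le2C|x_1-x_2|.\tag{4.2}$$
Suppose every hidden layer has at least two units. Then $\mathcal N$ contains the zero network and, for any $x_1\ne x_2$, a ramp equal to $y_0$ at $x_1$ and to $-y_0$ at $x_2$. Applying (4.2) to both gives $\|\phi(y_0)-\phi(-y_0)\|^2\le8C|x_1-x_2|$, which is false for close enough points. So (1.2) cannot hold on all of $\mathcal N$, and (1.1) must be read as a statement about a subclass.

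The next result shows that this restriction is more than a feature of the proof.

**Theorem 4.7.** *Let $X$ be uniform on $[0,1]^d$, and let $\bar g(\eta,x)=\operatorname{clip}(\eta^{(1)})y_0$, where $\eta^{(1)}$ is the first coordinate of $\eta$. Suppose that either $k$ is fixed with $dk\ge3$, or $k\to\infty$ with $k=o(n)$. Suppose that $\mathcal N$ has at least $2\log_2n$ hidden layers, that its smallest hidden width tends to infinity, and that $\mathcal{HS}\log\mathcal S\log(\mathcal Bn)=o(n)$. Then, for $\mathcal G=\mathcal N$ and $M=1$, there is $c>0$ such that*
$$\mathbb P\big(\mathcal L(\hat g)\ge c\big)\to1.$$

For example, take $\mathcal B=1$, $k=3$, and depth and hidden widths $\lceil(\log n)^{d+m}\rceil$. All hypotheses of (1.1) other than (1.2) then hold, and $Y$ is even independent of $X$.

## 5. Conclusion

The nearest-neighbor ECMMD objective is minimax optimal at every Hölder smoothness, provided the generated embeddings are constrained to be approximately smooth. Without a constraint or a penalty, it can reward oscillation at the scale of the graph.

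Our results concern global minimizers, and the optimal tuning uses $\beta$. We do not prove optimality for non-Gaussian kernels with $M=1$, or for the penalized estimator with $\beta>1$. Theorem 4.7 leaves the cases $dk\le2$ open.

## References

- *Identifiable conditional generative models with monotone Bernstein networks* (2026). arXiv:2612.09302.
- Bailey, B. and Telgarsky, M. (2018). Size-noise tradeoffs in generative networks. *NeurIPS*.
- Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.
- Belkin, M., Niyogi, P. and Sindhwani, V. (2006). Manifold regularization. *JMLR* 7.
- Chai, J., Fan, J. and Gu, Y. (2026). Neural generative distributional regression. arXiv:2605.02062.
- Chatterjee, A., Choudhury, S. and Hore, R. (2025). One-shot conditional sampling: MMD meets nearest neighbors. arXiv:2509.25507.
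- Chen, J., Guo, Z. and Shen, X. (2026). Error analysis of neural-network-based engression. arXiv:2607.27723.
- Clémençon, S., Lugosi, G. and Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. *Ann. Statist.* 36.
- Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
- Huang, J., Xu, G. and Zhu, J. (2026). Theoretical analysis of engression and reverse Markov engression. arXiv:2606.01002.
- Lavergne, P. and Patilea, V. (2013). Smooth minimum distance estimation and testing with conditional estimating equations. *J. Econometrics* 177.
- Li, Z., Meunier, D., Mollenhauer, M. and Gretton, A. (2022). Optimal rates for regularized conditional mean embedding learning. *NeurIPS*.
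- Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
- Pashmchi, P., Benoit, J. and Kanagawa, M. (2025). kNNSampler: stochastic imputations for recovering missing value distributions. arXiv:2509.08366.
- Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.
- Stone, C. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.
- Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- Telgarsky, M. (2016). Benefits of depth in neural networks. *COLT*.
- Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.

# Supplementary Materials

## A. Selected Background and Influences

**Generators trained with kernel losses.** The objective (3.1) is due to CCH, and (1.1) is the only earlier error bound for its minimizer that we know of. Later work studies scoring-rule objectives, which use no graph. For the energy score, Huang et al. (2026) obtain excess risk $n^{-\beta/(2\beta+d+m)}$ up to logarithms, and Chen et al. (2026) prove a compositional analogue.

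Chai et al. (2026) prove a fast oracle inequality for the energy score with scalar responses, and extend it to other kernels. Their rates assume a Lipschitz conditional distribution function and polynomially many noise draws. For a general $\beta$-smooth quantile function they give $n^{-2\beta/(2\beta+d+1)}$ up to logarithms. They also exploit compositional structure, which we do not. The preprint arXiv:2612.09302 obtains fast rates with a fixed number of draws under a structural condition on a scalar kernel. The rates in Theorem 4.5 allow multivariate responses without a density and need no smoothness in the noise.

**Embeddings and residual smoothing.** The exponent $2\beta/(2\beta+d)$ is that of Stone (1982), and our lower bound is a reduction to his. Li et al. (2022) give optimal rates for ridge estimates of conditional mean embeddings. Such estimates need not be embeddings of probability laws. Pashmchi et al. (2025) bound the MMD error of resampling the responses of nearest neighbors. Minimizing a locally weighted quadratic form in residuals is known in parametric models as smooth minimum distance estimation (Lavergne and Patilea, 2013).

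**Techniques.** Our concentration argument combines offset symmetrization (Liang et al., 2015) with a separate treatment of the degenerate part of a U-process, as in Clémençon et al. (2008). The penalty is a form of graph Laplacian regularization (Belkin et al., 2006). The approximation argument uses moment matching, as in Ghosal and van der Vaart (2001). Iterated tent maps were used to create oscillation by Telgarsky (2016) and to reuse noise by Bailey and Telgarsky (2018).

## B. Proofs of Theorem 4.1, Corollary 4.2 and Theorem 4.4

Put $e_i=\phi(Y_i)-\mu(X_i)$ and
$$\Delta=\min\{u,1/k\}+\frac tn+\frac uM+\sqrt{\frac u{kM}}.$$
Since $t\ge1$, a union bound over a fixed number of events only changes constants. The following proposition is proved in Appendix E.

**Proposition B.1.** *Fix $\theta\in(0,1]$. With probability at least $1-\delta$, all $g\in\mathcal N$ satisfy*
$$|\hat{\mathcal L}(g)-Q(e,e)-Q(h_g,h_g)|\le\theta\|h_g\|_n^2+C\Delta/\theta,\tag{B.1}$$
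$$\mathcal L(g)\le3\|h_g\|_n^2+Cu,\qquad\|h_g\|_n^2\le3\mathcal L(g)+Cu,\tag{B.2}$$
*and, if $M=1$,*
$$|\hat{\mathcal R}(g)-\mathcal D(\mu_g)|\le\tfrac12\mathcal D(\mu_g)+C\Delta.\tag{B.3}$$
*For a single nonrandom $g$, (B.2) holds with $t/n$ in place of $u$.*

We also need to control the graph energy.

**Lemma B.2.** *Let $X$ be sub-Gaussian, $a\in\{1,2\}$ and $a\le d$. With probability at least $1-\delta$, the following holds for all $b\ge0$ and all $f$ with $\|f\|\le2$. If $\|f(x)-f(x')\|^2\le b(1+|x-x'|/r_n)^a$ on the support of $X$, then $\mathcal D(f)\lesssim b+t/n$.*

*Proof.* Let $R=\sqrt{\log n}$, and let $n_0$ count the points with $|X_i|>R$. This count is binomial with bounded mean, so $\mathbb Ee^{n_0}\le C$. Hence $n_0\lesssim t$ with probability at least $1-\delta$. Degrees are $O(k)$, so edges meeting these points contribute $O(t/n)$.

For each remaining point, let $\rho_i$ be the smaller of $2R$ and the distance to its $k$th neighbor. Every remaining edge $i\to j$ has length at most $\rho_i$. The open balls $B(X_i,\rho_i/2)$ lie in $B(0,2R)$ and cover no point more than $k$ times. Indeed, among the balls containing a given point, choose one with the largest $\rho_i$. The other centers are at distance less than $\rho_i$ from $X_i$, so there are at most $k-1$ of them.

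Comparing volumes gives $\sum\rho_i^d\le k(4R)^d$. Jensen's inequality then gives $n^{-1}\sum\rho_i^a\le(4r_n)^a$, so the remaining edges contribute $O(b)$. ∎

### B.1 Proof of Theorem 4.1

Fix a nonrandom $g_0\in\mathcal G$ with $\mathcal L(g_0)\le\inf_{\mathcal G}\mathcal L+1/n$. By the last assertion of Proposition B.1, $\|h_{g_0}\|_n^2\lesssim\inf_{\mathcal G}\mathcal L+t/n$. By (2.3) and (B.1) with $\theta=1/4$, every $g$ satisfies
$$\tfrac14\|h_g\|_n^2-\tfrac12\mathcal D(h_g)-C\Delta\ \le\ \hat{\mathcal L}(g)-Q(e,e)\ \le\ C\|h_g\|_n^2+C\Delta.\tag{B.4}$$
The term $Q(e,e)$ does not depend on $g$. Comparing $\hat g$ with $g_0$ therefore gives, for every $M$,
$$\|h_{\hat g}\|_n^2\le2\mathcal D(h_{\hat g})+C\big(\inf_{\mathcal G}\mathcal L+\Delta\big).\tag{B.5}$$
For $M=1$ we have $\Delta\lesssim u+\sqrt{u/k}$, and (B.2) yields the first claim of (a). The second follows from (4.2) and Lemma B.2 with $a=1$ and $b=2Cr_n$.

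For (b), inequality (B.3) gives
$$\mathcal D(\mu_g)-C\Delta\le2\hat{\mathcal R}(g)\le3\mathcal D(\mu_g)+C\Delta.$$
We also have $\frac12\mathcal D(h_g)\le\mathcal D(\mu)+\mathcal D(\mu_g)$ and, by (2.3), $\mathcal D(\mu_g)\le2\mathcal D(\mu)+8\gamma\|h_g\|_n^2$. Combining these with (B.4) gives
$$\tfrac14\|h_g\|_n^2-\mathcal D(\mu)-C\Delta\ \le\ \hat{\mathcal L}(g)+2\hat{\mathcal R}(g)-Q(e,e)\ \le\ C\big(\|h_g\|_n^2+\mathcal D(\mu)+\Delta\big).$$
Compare $\tilde g$ with $g_0$ and apply (B.2). ∎

### B.2 Proof of Corollary 4.2

Put $b=\omega(r_n)^a+k^{-a/2}$ and $R=\sqrt{\log n}$. Subadditivity gives $\omega(s)\le\omega(r_n)(1+s/r_n)$. By (2.1) or (2.2),
$$\|\mu(x)-\mu(x')\|^2\lesssim\omega(r_n)^a(1+|x-x'|/r_n)^a.\tag{B.6}$$

Rescale $[-R,R]^d$ to the unit cube and apply Lemma C.1(a) below, with $J=\lceil(n/k)^{1/d}\rceil$ and $\varepsilon=k^{-a/4}/2$. Precompose the resulting network with the projection $x\mapsto x^R$ onto $[-R,R]^d$. This gives a network $g_0$, with $\mathcal B=1$, such that
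$$\|\mu_{g_0}(x)-\mu(x^R)\|^2\lesssim b\quad\text{for all }x.$$
Since $\mathbb P(X\ne X^R)\lesssim1/n$, we get $\mathcal L(g_0)\lesssim b$. Since the projection is 1-Lipschitz, (B.6) shows that $g_0$ satisfies (4.1).

The architecture has depth $O(\log n)$ and size at most $nk^{-a/2}\operatorname{polylog}n$. Hence
$$u+\sqrt{u/k}\lesssim u+1/k\lesssim k^{-a/2}\operatorname{polylog}n+t/n.$$
Lemma B.2 bounds $\mathcal D(\mu)$ by $C(b+t/n)$. It gives the same bound on $\mathcal D(h_g)$ for all $g$ satisfying (4.1). Both claims now follow from Theorem 4.1. ∎

### B.3 Proof of Theorem 4.4

We show that the graph energy in (B.5) can be absorbed into the left side.

**Two partitions.** Let $L\ge\sqrt d$ be an integer constant to be chosen, and put $I=\lfloor L^{-1}(c_0n/4k)^{1/d}\rfloor$. If $I=0$, then $k/n\gtrsim1$ and the theorem is trivial. Otherwise put $s=1/(LI)$, so that
$$4k\le c_0ns^d\le2^{d+2}k.$$
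Partition $[0,1]^d$ into large cubes of side $Ls$, and each of these into small cubes of side $s$.

Each small cube has expected count at least $4k$, and there are at most $n/4$ of them. By Chernoff's bounds, with probability at least $1-ne^{-k/2}$, every small cube contains between $c_0ns^d/2$ and $2ns^d/c_0$ sample points. On this event each contains at least $k+1$ points, so every edge has length at most $\sqrt d\,s$.

**Local oscillation.** Fix $g\in\mathcal G$ and write $h=h_g$. It is uniformly within $\rho$ of some $f\in\mathcal C^\beta(2\Lambda)$. For a large cube $E$, let $E^*$ be its concentric threefold dilation. Let $\pi_E$ be the Taylor polynomial of $f$ of degree $\ell$ at the center of $E$. Then
$$\|h-\pi_E\|\le\rho_1:=\rho+C(Ls)^\beta\quad\text{on }E^*\cap[0,1]^d.$$
Equivalence of norms and scaling give, for real polynomials of degree at most $\ell$,
$$\sup_{E^*}\|\nabla\pi\|^2\le C(Ls)^{-2-d}\int_E\|\pi\|^2.$$
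Summing over an orthonormal basis extends this to Hilbert-valued polynomials with the same constant. Consequently, for $x\in E$ and $x'\in[0,1]^d$ with $|x-x'|\le\sqrt d\,s$,
$$\|h(x)-h(x')\|^2\le o_E:=C_1\Big(L^{-2}(Ls)^{-d}\int_E\|h\|^2+\rho_1^2\Big),$$
where $C_1$ does not depend on $L$.

**Absorption.** Put
$$\Omega=\sum_E(Ls)^do_E=C_1\Big(L^{-2}\int\|h\|^2+\rho_1^2\Big).$$
The upper bound on the counts gives $\mathcal D(h)\le2\Omega/c_0$. For $x$ and $X_i$ in the same small cube of $E$ we have $\|h(x)\|^2\le2\|h(X_i)\|^2+2o_E$. Average over those $X_i$, integrate in $x$, and use the lower bound on the counts. This gives
$$\int\|h\|^2\le\frac4{c_0}\|h\|_n^2+2\Omega.$$
Choose $L^2\ge64C_1/c_0^2$. The last two displays then imply $\Omega\le\frac{c_0}8\|h\|_n^2+2C_1\rho_1^2$. Hence, simultaneously for all $g\in\mathcal G$,
$$\mathcal D(h_g)\le\tfrac14\|h_g\|_n^2+C\rho_1^2,\qquad\mathcal L(g)\lesssim\|h_g\|_n^2+\rho_1^2.$$
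Insert the first inequality in (B.5) and then use the second. The theorem follows because $\rho_1^2\lesssim\rho^2+(k/n)^{2\beta/d}$ and $\Delta\lesssim1/k+u/M+t/n$. ∎

## C. Approximation in MMD and Proof of Theorem 4.5

**Lemma C.1.** *Let $J\ge1$ be an integer and $\varepsilon\in(0,1/2]$. Let $q=\lceil\varepsilon^{-2}\rceil$ for a general kernel, and let $q$ be a suitable $\operatorname{polylog}(1/\varepsilon)$ for the Gaussian kernel. In each case below there is an architecture of depth $O(\log(1/\varepsilon))$ and size $O(J^dq+\log(1/\varepsilon))$, not depending on $\bar g$. It contains a network $g_0$ with values in $[-1,1]^p$ such that, for all $x\in[0,1]^d$:*

*(a) $\|h_{g_0}(x)\|\lesssim\varepsilon+\sup\{\|\mu(z)-\mu(x)\|:z\in[0,1]^d,\ |z-x|_\infty\le1/J\}$.*

*(b) $\|h_{g_0}(x)\|\lesssim\varepsilon+J^{-\beta}$, if $\mathsf K$ is Gaussian and $\bar g(\eta,\cdot)\in\mathcal C^\beta(\Lambda)$ for all $\eta$.*

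### C.1 Proof of Lemma C.1

**Step 1: finite mixtures at grid points.** For each $z\in\{0,1/J,\dots,1\}^d$ we construct probability weights $w_{z1},\dots,w_{zq}$ and polynomial maps $\pi_{z1},\dots,\pi_{zq}$ of bounded degree and with bounded coefficients. They will have the property that
$$\nu_z(x)=\sum_{s=1}^qw_{zs}\,\phi(\operatorname{clip}\pi_{zs}(x))$$
is within the claimed error of $\mu(x)$ whenever $|x-z|_\infty\le1/J$.

For a general kernel, the empirical embedding of $q$ independent draws of $\bar g(\eta,z)$ has mean squared distance at most $1/q$ from $\mu(z)$. Some realization therefore supplies constant maps $\pi_{zs}$ with $\|\nu_z-\mu(z)\|\le\varepsilon$.

For the Gaussian kernel, let $\pi_z^\eta$ be the constant $\bar g(\eta,z)$ in case (a). In case (b), let it be the degree-$\ell$ Taylor polynomial of $\bar g(\eta,\cdot)$ at $z$. Its coefficient vector is a bounded random vector of fixed dimension $D_0$. By Carathéodory's theorem, some law with at most $q=(D+1)^{D_0}$ atoms, all in the support of this vector, has the same moments up to degree $D$. These atoms and their masses define $\pi_{zs}$ and $w_{zs}$.

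By (2.2) and Taylor's theorem, on any fixed ball $\phi$ is within $C^D/\sqrt{D!}$ of a polynomial of degree at most $D$. This error is at most $\varepsilon$ for some $D=O(\log(1/\varepsilon))$. Since $\pi(x)$ is linear in the coefficients of $\pi$, moment matching gives
$$\Big\|\sum_sw_{zs}\phi(\pi_{zs}(x))-\mathbb E\phi(\pi_z^\eta(x))\Big\|\le2\varepsilon.$$
This settles case (a). In case (b), $\phi$ is Lipschitz and $|\pi_z^\eta(x)-\bar g(\eta,x)|\lesssim J^{-\beta}$. Thus $\mathbb E\phi(\pi_z^\eta(x))$ is within $O(J^{-\beta})$ of $\mu(x)$. Each $\pi_{zs}$ is a limit of polynomials $\pi_z^\eta$, so clipping moves $\pi_{zs}(x)$ by $O(J^{-\beta})$.

By splitting atoms, we may assume there are exactly $q$ positive weights.

**Step 2: two random choices from one Gaussian.** Let
$$\tau(y)=2y_+-4(y-\tfrac12)_++2(y-1)_+$$
be the tent map. Put $\xi=\eta^{(1)}$, $R=\lceil q/\varepsilon\rceil$, $j=\lceil2\log_2R\rceil$ and $U=\tau^{\circ j}(\frac12+\frac\xi{2R})$. For all intervals $I\subseteq[0,1]$ and $I'\subseteq\mathbb R$,
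$$\big|\mathbb P(U\in I,\xi\in I')-|I|\,\mathbb P(\xi\in I')\big|\le2R2^{-j}+\mathbb P(|\xi|>R)\le3/R.\tag{C.1}$$
To see this, split $[-R,R]$ into $2^j$ equal intervals. On each of them, $\mathbf 1_I(U)-|I|$ has Lebesgue integral zero. Its integral against the Gaussian density times $\mathbf 1_{I'}$ is therefore at most the interval length times the oscillation of that product. These oscillations sum to at most one.

Given $x$, choose $z=\lfloor Jx+U\mathbf 1\rfloor/J$, coordinatewise. Then choose $s$ by locating $\xi$ among $q$ consecutive intervals of Gaussian masses $w_{z1},\dots,w_{zq}$. Output $\operatorname{clip}\pi_{zs}(x)$.

For fixed $x$, the range $[0,1)$ of $U$ splits into at most $d+1$ intervals $I_z$ on which $z$ is constant, and each such $z$ satisfies $|z-x|_\infty\le1/J$. By (C.1), the embedding of the output is within $3(d+1)q/R=O(\varepsilon)$ of the convex combination $\sum_z|I_z|\nu_z(x)$. This sampler therefore has the claimed accuracy.

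**Step 3: implementation.** Replace each threshold function by a two-unit ramp of width $1/R$. For fixed $x$, the choice of $(z,s)$ changes with probability $O(q/R)$, by (C.1) and boundedness of the Gaussian density. Any table indexed by $\{0,\dots,N-1\}$ is interpolated by one hidden layer with the $N$ units $(y-i)_+$. Put $N=(J+1)^d$. The network carries its inputs forward and does the following.

1. It computes $U$ in $O(j)$ layers of bounded width.
2. It computes an integer index of $z$ using $O(J)$ ramps.
3. It looks up the $q-1$ thresholds for $\xi$ using $N$ units, and computes $s$ using $O(q)$ ramps.
4. It looks up the coefficients of $\pi_{zs}$ using $Nq$ units.
5. It evaluates $\pi_{zs}(x)$ to accuracy $\varepsilon^2$ and clips the result.

The last stage needs a bounded number of products of bounded numbers. These take bounded width and depth $O(\log(1/\varepsilon))$ (Yarotsky, 2017, Proposition 3 and its construction). By (2.1), the evaluation error changes the embedding by $O(\varepsilon)$.

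Insert a layer of bounded width between consecutive stages. The total number of weights and biases, including zeros, is then $O(Nq+\log(1/\varepsilon))$. ∎

### C.2 Proof of Theorem 4.5

**Upper bounds.** For (a), apply Lemma C.1(b) with $\varepsilon=\varepsilon_n$ and $J=\lceil\varepsilon_n^{-1/\beta}\rceil$. For (b), apply Lemma C.1(a) with $\varepsilon=\varepsilon_n$ and $J=\lceil\varepsilon_n^{-1/\min(\beta,1)}\rceil$. In both cases $\sup_x\|h_{g_0}(x)\|\lesssim\varepsilon_n$ and $\mu\in\mathcal C^\beta(C_*)$. Hence $g_0\in\mathcal G$ and $\inf_{\mathcal G}\mathcal L\lesssim\varepsilon_n^2$.

Now use Theorem 4.4 with $\delta=1/n$. We have $(k/n)^{2\beta/d}+1/k\lesssim\varepsilon_n^2$. In (a), $J^d\asymp n\varepsilon_n^2$, so $u\lesssim\varepsilon_n^2\operatorname{polylog}n$. In (b), $u/M\lesssim(\log n)^3/n\lesssim\varepsilon_n^2$. The exceptional event contributes $O(1/n)$ to the expectation.

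**Lower bound.** Let $\xi\sim\mathrm N(0,1)$ and $\chi\in\{\tanh,\operatorname{clip}\}$. Define
$$\psi(s)=\mathbb E\,\phi\big(\chi(\xi+s)y_0\big).\tag{C.2}$$
This is the Gaussian convolution of a bounded map, so each of its derivatives is bounded. Moreover, $\psi'(0)=\mathbb E[\xi\,\phi(\chi(\xi)y_0)]$ is a positive multiple of the difference of the embeddings of two laws carried by opposite open half-lines. Since $\mathsf K$ is characteristic, $\psi'(0)\ne0$. Thus $\|\psi(s)-\psi(s')\|\gtrsim|s-s'|$ on some interval $[-s_0,s_0]$.

Take $\chi=\tanh$, $X$ uniform, and $\bar g(\eta,x)=\tanh(\eta^{(1)}+f(x))y_0$, where $f\in\mathcal C^\beta(s_0)$ is real with $|f|\le s_0$. Then $\mu=\psi\circ f$. For small enough $s_0$, the chain rule places these distributions in both models.

Observing $(X_i,Y_i)$ is equivalent to observing $(X_i,f(X_i)+\xi_i)$ with standard Gaussian errors. In this regression model, the minimax squared $L^2$ risk over a Hölder ball is at least $c\varepsilon_n^2$ (Stone, 1982). Given $\check g$, let $\check f(x)$ minimize $\|\mu_{\check g}(x)-\psi(s)\|$ over $|s|\le s_0$. Then
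$$|\check f(x)-f(x)|\lesssim\|\psi(\check f(x))-\psi(f(x))\|\le2\|h_{\check g}(x)\|.$$
Squaring and integrating proves (c). ∎

## D. Proof of Theorem 4.7

**Step 1: the limiting edge distribution.** Let $v_d$ be the volume of the unit ball, and put $r=(k/(nv_d))^{1/d}$, so that $r\to0$. Let $X_*$ be a uniformly chosen neighbor of $X_1$, and put $V=(X_*-X_1)/r$. Suppose $B(x,r|z|)\subseteq[0,1]^d$. Then the conditional density of $V$ at $z$, given $X_1=x$, is
$$\frac{n-1}{nv_d}\,\mathbb P\big(\mathrm{Bin}(n-2,k|z|^d/n)\le k-1\big).$$
For almost every $(x,z)$ this converges to
$$f_*(z)=\begin{cases}v_d^{-1}\,\mathbb P\big(\mathrm{Poisson}(k|z|^d)\le k-1\big),&k\text{ fixed},\\ v_d^{-1}\,\mathbf 1\{|z|<1\},&k\to\infty.\end{cases}$$
Both limits integrate to one. By Scheffé's lemma, the law of $(X_1,V)$ converges in total variation to the product of the uniform law and $f_*$.

In both cases $f_*(0)-f_*(z)=o(|z|^2)$ as $z\to0$. For fixed $k$, this is because the difference is $O(|z|^{dk})$ and $dk\ge3$.

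Suppose the Fourier transform $\hat f_*$ were nonnegative. Since $f_*$ is continuous near zero, $\hat f_*$ would be integrable, and for small $z$ we would have
$$f_*(0)-f_*(z)=(2\pi)^{-d}\int(1-\cos\langle z,y\rangle)\hat f_*(y)\,dy.$$
Fatou's lemma would then give $\int y_1^2\hat f_*(y)\,dy=0$. This is impossible, since $\hat f_*$ is continuous and $\hat f_*(0)=1$. So the radial function $\hat f_*$ is negative at some point $(\lambda,0,\dots,0)$ with $\lambda>0$.

**Step 2: a negative direction for $Q$.** Let $w(x)=\cos(\lambda x^{(1)}/r)$. By exchangeability,
$$\mathbb EQ(w,w)=\tfrac12\mathbb E\cos(\lambda V^{(1)})+\tfrac12\mathbb E\cos\big(2\lambda X_1^{(1)}/r+\lambda V^{(1)}\big).$$
By Step 1 and the Riemann–Lebesgue lemma, this converges to $\frac12\hat f_*(\lambda,0,\dots,0)<0$. Replacing one sample point affects $O(k)$ edges, so it changes $Q(w,w)$ by $O(1/n)$. The Efron–Stein inequality shows that $Q(w,w)$ has the same negative limit in probability.

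**Step 3: a network in this direction.** For $y\in[0,1]$ we have $\cos(\pi2^jy)=\cos(\pi\tau^{\circ j}(y))$. Take
$$j=\lceil\log_2(\lambda/\pi r)\rceil\le\log_2n+O(1),\qquad y=\frac{\lambda x^{(1)}}{\pi r2^j}.$$
Fix a small $s>0$, and replace $\cos(\pi\,\cdot)$ on $[0,1]$ by a piecewise linear function within distance $s$. This gives a network $\tilde w$ of bounded width and depth $j+O(1)$, with $|\tilde w-w|\le s$ on the cube. After padding with identity layers,
$$g_0(\eta,x)=\operatorname{clip}\big(\eta^{(1)}+s\tilde w(x)\big)y_0$$
belongs to $\mathcal N$ for large $n$.

Take $\chi=\operatorname{clip}$ in (C.2). Then $h_{g_0}=\psi(0)-\psi(s\tilde w)=-sw\,\psi'(0)+O(s^2)$ uniformly, so
$$Q(h_{g_0},h_{g_0})=s^2\|\psi'(0)\|^2Q(w,w)+O(s^3).$$
For a small enough fixed $s$, there is $c_1\in(0,1)$ such that this is at most $-c_1$ with probability tending to one.

**Step 4: consequence for the minimizer.** Apply Proposition B.1 with $\delta=1/n$ and $\theta=c_1/8$. Here $u\to0$ and $\Delta\to0$. Using $\|h_{g_0}\|_n^2\le4$ and (2.3), with probability tending to one,
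$$-(\gamma+1)\|h_{\hat g}\|_n^2-o(1)\le\hat{\mathcal L}(\hat g)-Q(e,e)\le\hat{\mathcal L}(g_0)-Q(e,e)+\frac1n\le-\frac{c_1}2+o(1).$$
Thus $\|h_{\hat g}\|_n^2$ stays bounded away from zero. By (B.2), so does $\mathcal L(\hat g)$. ∎

## E. Localized Concentration under Nearest Neighbor Interactions

Let $Z_1,\dots,Z_N$ be independent, and let $Z'$ be an independent copy of $Z$. Fix $b\ge1$. Let $T$ be a symmetric $N\times N$ matrix with zero diagonal, entries in $[0,1/k]$, and row sums at most $b$.

We consider real functions $f_i^g(Z_i)$ or $f_{ij}^g(Z_i,Z_j)$, indexed by $g$ and bounded in absolute value by $b$. Call such a family *$\mathcal V$-coverable* if, for every value of $(Z,Z')$, some set of at most $e^{\mathcal V}$ indices is a $b/N$-net for the pseudometric
$$\frac1N\sum_i\max|f_i^g-f_i^{g'}|\qquad\text{or}\qquad\frac1N\sum_{i,j}T_{ij}\max|f_{ij}^g-f_{ij}^{g'}|,$$
respectively. The maxima range over primed and unprimed arguments. Our families are continuous in the network parameters, so all suprema reduce to countable ones.

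**Lemma E.1.** *For a $\mathcal V$-coverable family and $t\ge1$, put $\kappa=(\mathcal V+t)/N$. Each statement below holds for all $g$ simultaneously, with probability at least $1-2e^{-t}$. The constant $C$ depends only on $b$.*

*(i) If $|f_i^g|\le v_i^g$ for nonrandom $v_i^g$, and $\theta\in(0,1]$, then*
$$\Big|\frac1N\sum_i(f_i^g-\mathbb Ef_i^g)\Big|\le\frac\theta N\sum_i(v_i^g)^2+\frac{C\kappa}\theta.$$

*(ii) Let $\mathbb E_i$ integrate out $Z_i$, and put $\tilde f_{ij}^g=(1-\mathbb E_i)(1-\mathbb E_j)f_{ij}^g$. Then*
$$\Big|\frac1N\sum_{i,j}T_{ij}\tilde f_{ij}^g\Big|\le C\big(\kappa+\sqrt{\kappa/k}\big).$$

*(iii) If $f_i^g\ge0$, then each of $N^{-1}\sum_if_i^g$ and $N^{-1}\sum_i\mathbb Ef_i^g$ is at most three times the other plus $C\kappa$.*

### E.1 Proof of Lemma E.1

In each part we bound an exponential moment of a one-sided supremum and apply Markov's inequality. The other side is symmetric. Jensen's inequality lets us replace expectations by evaluations at $Z'$. Swapping $Z_i$ and $Z_i'$ at random then introduces independent signs $\sigma_i$. Conditionally on $(Z,Z')$, restricting to the net changes each unnormalized supremum below by at most $C$.

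(i) Put $\Gamma_i=f_i^g(Z_i)-f_i^g(Z_i')$, so that $\Gamma_i^2\le4(v_i^g)^2$. It suffices to treat the supremum of $\sum_i(\sigma_i\Gamma_i-\theta\Gamma_i^2/4)$. For fixed $g$, its exponential moment at $\lambda=\theta/2$ is at most one, because $\cosh y\le e^{y^2/2}$. Summing over the net bounds the original supremum by $C+2(\mathcal V+t)/\theta$, with probability at least $1-e^{-t}$.

(ii) Put
$$\Gamma_{ij}=f_{ij}^g(Z_i,Z_j)-f_{ij}^g(Z_i',Z_j)-f_{ij}^g(Z_i,Z_j')+f_{ij}^g(Z_i',Z_j').$$
Then $\mathbb E[\Gamma_{ij}\mid Z]=\tilde f_{ij}^g$, and the swaps multiply $\Gamma_{ij}$ by $\sigma_i\sigma_j$. The matrix $G=(T_{ij}\Gamma_{ij})$ has zero diagonal. Its absolute row and column sums give $\|G\|_{\rm op}\le4b^2$, and $\|G\|_F^2\le16b^3N/k$.

For a matrix with zero diagonal, the moment form of the Hanson–Wright inequality (Rudelson and Vershynin, 2013, proof of Theorem 1.1) states that
$$\mathbb Ee^{\lambda\sigma^\top G\sigma}\le e^{C\lambda^2\|G\|_F^2}\qquad\text{for }0\le\lambda\le c/\|G\|_{\rm op}.$$
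Hence, for $0<\lambda\le c/(4b^2)$, the supremum is at most $C+(\mathcal V+t)/\lambda+C\lambda N/k$ with probability at least $1-e^{-t}$. Take $\lambda=\min\{c/(4b^2),\sqrt{k\kappa}\}$.

(iii) Let $\Gamma_i$ be as in (i), and put $\Sigma_i=f_i^g(Z_i)+f_i^g(Z_i')$. Then $f_i^g(Z_i)-3f_i^g(Z_i')=2\Gamma_i-\Sigma_i$ and $\Gamma_i^2\le b\Sigma_i$. So $\sum_i(2\sigma_i\Gamma_i-\Sigma_i)$ has exponential moment at most one at $\lambda=1/(2b)$. Conclude as in (i). ∎

### E.2 Proof of Proposition B.1

**Covering.** Each coordinate of $\mathcal N$ has pseudo-dimension $O(\mathcal{HS}\log\mathcal S)$ (Bartlett et al., 2019). A $[0,1]$-valued class of pseudo-dimension $v$ has an $L^1(\nu)$ $\epsilon$-net of size at most $e(v+1)(2e/\epsilon)^v$, for every probability measure $\nu$ (Haussler, 1995). Apply this to each coordinate and use (2.1). It follows that $\mathcal N$ has a $1/(nM)$-net for
$$\int\|\phi\circ g-\phi\circ g'\|\,d\nu\tag{E.1}$$
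whose log-cardinality is $\mathcal V\lesssim\mathcal{HS}\log\mathcal S\log(\mathcal BnM)$.

Every family below consists of sums of inner products of bounded vectors, with weights of bounded total mass. It depends on $g$ only through finitely many values of $\phi\circ g$ and $\mu_g$. Its pseudometric is therefore at most a constant times (E.1), with $\nu$ a mixture of point masses and measures $\mathrm N(0,I_m)\otimes\delta_x$. So each family is $\mathcal V$-coverable for a suitable constant $b$.

**Proof of (B.2).** Apply Lemma E.1(iii) to $\|h_g(X_i)\|^2$. For a single $g$, take $\mathcal V=0$.

**Proof of (B.1).** From now on, condition on $X_1,\dots,X_n$. Put $\zeta_{il}=\phi(g(\eta_{il},X_i))-\mu_g(X_i)$ and $\bar\zeta_i=M^{-1}\sum_l\zeta_{il}$. The residual in (3.1) is $h_g(X_i)+e_i-\zeta_{il}$. Therefore
$$\hat{\mathcal L}(g)-Q(e,e)-Q(h_g,h_g)=2Q(h_g,e)-2Q(h_g,\bar\zeta)-2Q(e,\bar\zeta)+\frac1M\sum_lQ(\zeta_{\cdot l},\zeta_{\cdot l}).$$

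We first bound $\|Ae\|_n^2=n^{-1}\sum_{i,j}(A^2)_{ij}\langle e_i,e_j\rangle$. The matrix $A^2$ has entries at most $\gamma/k$ and row sums at most $\gamma^2$. Its diagonal contributes at most $4\gamma/k$. Apply Lemma E.1(ii), with $\mathcal V=0$, to the off-diagonal part of $A^2/\gamma$ and the functions $\mathsf K(Y_i,Y_j)$. This gives
$$\|Ae\|_n^2\lesssim1/k+t/n.\tag{E.2}$$

We now treat the four terms in turn.

1. Apply part (i) to $\langle(Ah_g)_i,\phi(Y_i)\rangle$, with $v_i^g=\|(Ah_g)_i\|$. Since $\|Ah_g\|_n\le\gamma\|h_g\|_n$, we get $|Q(h_g,e)|\lesssim\theta\|h_g\|_n^2+u/\theta$. Alternatively, $|Q(h_g,e)|\le\|h_g\|_n\|Ae\|_n$. Together with (E.2), these give
$$|Q(h_g,e)|\lesssim\theta\|h_g\|_n^2+\big(\min\{u,1/k\}+t/n\big)/\theta.$$

2. Apply part (i), with $N=nM$, to $\langle(Ah_g)_i,\phi(g(\eta_{il},X_i))\rangle$. This gives
$$|Q(h_g,\bar\zeta)|\lesssim\theta\|h_g\|_n^2+u/(M\theta).$$

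3. Condition also on the responses. Apply part (i) to $\langle(Ae)_i,\phi(g(\eta_{il},X_i))\rangle$, with parameter $\theta'=\min\{1,\sqrt{ku/M}\}$. By (E.2),
$$|Q(e,\bar\zeta)|\lesssim\theta'(1/k+t/n)+u/(M\theta')\lesssim\Delta.$$

4. Apply part (ii) to $\mathsf K(g(\eta_{il},X_i),g(\eta_{jl},X_j))$, with $T$ made of $M$ diagonal copies of $A$. The last term is then $O\big(u/M+\sqrt{u/(kM)}\big)$ in absolute value.

Summing these bounds and dividing $\theta$ by a constant proves (B.1).

**Proof of (B.3).** Put $\bar F_{ij}=\mu_g(X_i)-\mu_g(X_j)$ and $f_i^g=\sum_jA_{ij}\langle F_{ij}(\eta_{i1}),\bar F_{ij}\rangle$. Since $F_{ji}=-F_{ij}$,
$$\hat{\mathcal R}(g)-\mathcal D(\mu_g)=\frac2n\sum_i(f_i^g-\mathbb Ef_i^g)+\frac1n\sum_{i,j}A_{ij}\big\langle F_{ij}(\eta_{i1})-\bar F_{ij},\,F_{ij}(\eta_{j1})-\bar F_{ij}\big\rangle.$$
We have $|f_i^g|\le v_i^g:=2\sum_jA_{ij}\|\bar F_{ij}\|$. By Cauchy–Schwarz, $n^{-1}\sum_i(v_i^g)^2\le4\gamma\mathcal D(\mu_g)$. Part (i) with $\theta=1/(16\gamma)$ bounds the first term in absolute value by $\frac12\mathcal D(\mu_g)+Cu$. Part (ii) bounds the second by $C(u+\sqrt{u/k})$. ∎
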